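\documentclass[12pt,twoside]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Cor}[Theo]{Corollary}
\numberwithin{equation}{section}

\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\TT{{\mathbb T}}
\def\PP{{\mathbb P}}
\def\QQ{{\mathbb Q}}
\def\EE{{\mathbb E}}
\def\dt{{\mathrm d}}
\def\expo{{\mathrm e}}
\def\tP{{\mathtt P}}
\def\un{{\mathbf 1}}
\def\cB{{\mathcal B}}
\def\cG{{\mathcal G}}
\def\cL{{\mathcal L}}
\def\cP{{\mathcal P}}
\def\cR{{\mathcal R}}
\def\Mun{(\mathcal{M}_1)}
\def\Mdeux{(\mathcal{M}_2)}

\begin{document}

\title{Escape of a generalized Zig-Zag process\\ against a pointwise attractive bias}
\author{Claude}
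\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a run-and-tumble process in $\RR^d$ whose new velocities are uniform in the unit ball. At a point $x$, it tumbles at rate $a(x)$ when it approaches the origin and at rate $\beta(x)a(x)$ when it moves away. The function $a$ lies between two positive constants, and $1<\beta_1\leq\beta\leq\beta_2<\infty$. We prove that such a pointwise bias does not ensure confinement: for every $d\geq 2$ and all $1<\beta_1<\beta_2$, there are smooth $a$ and $\beta$ for which the process almost surely goes to infinity at linear speed. The construction uses Besicovitch-type sets to turn isotropic tumbles into tumbles that act only on a prescribed sector of directions. Neither restriction can be removed: if $d=1$, or if $\beta_1=\beta_2$, the process is exponentially ergodic for all measurable coefficients satisfying the above bounds.
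\end{abstract}

\begin{flushleft}
\textbf{MSC Classification 2020:} 60J25, 60J76, 35B27, 28A75, 92C17.
\end{flushleft}

\tableofcontents

\section{Introduction}

Velocity jump processes are piecewise-deterministic Markov processes in the sense of Davis (\cite{Dav}), and they are the usual description of a swimming bacterium (\cite{ODA}). The bacterium follows straight lines, and at random times it tumbles, that is, picks a new velocity. It finds a chemo-attractant by tumbling more often when it is heading the wrong way. In \cite{Fet}, F\'etique calls generalized Zig-Zag process the process $(X_t,V_t)_{t\geq0}$ on $E=\RR^d\times\cB(1)$, with $\cB(1)$ the closed unit ball, whose generator is
\begin{equation}\label{generator}
Lh(x,v)=v\cdot\nabla_xh(x,v)+\lambda(x,v)\int_{\cB(1)}\big(h(x,v')-h(x,v)\big)\,Q(x,v,\dt v').
\end{equation}
The attractant sits at the origin, and one wants to know whether the bacterium stays near it.

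\bigskip
Several positive answers are known. On the line, with velocities $\pm1$ and monotone rates, Fontbona, Gu\'erin and Malrieu (\cite{FGM}) prove exponential ergodicity and compute the invariant law. For a uniform kernel $Q$ and $\lambda=1+\chi\,\mathrm{sgn}(x\cdot v)$, $0<\chi<1$, confinement is due to Calvez, Raoul and Schmeiser (\cite{CRS}) in dimension $1$ and to Mischler and Weng (\cite{MW}) in any dimension. Evans and Yolda\c{s} (\cite{EY1}) treat rates $1-\chi\psi(v\cdot\nabla M(x))$, where the Hessian of $M$ vanishes at infinity. Non-uniform kernels and unbounded velocities are studied in \cite{EY2,BEZ}. In these works on kinetic equations, the rate is nearly independent of $x$ on large balls far from the origin. The Lyapunov function of \cite{Fet} allows a rough dependence on $x$, but it needs a \emph{global} comparison: far from the origin, the smallest outward rate has to exceed a fixed multiple of the largest inward rate over the whole space.

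A bacterium, however, only reacts to its immediate surroundings. It is thus natural to compare the outward and inward rates \emph{at the same point}, and the invariant law found in \cite{FGM} does depend only on their pointwise difference. This leads to the question studied here. If at every point the bacterium tumbles, say, a thousand times more often when it moves away from the origin than when it approaches it, must it be confined?

\subsection*{Framework}

Throughout the paper, $Q(x,v,\cdot)=Q$ is the uniform law on $\cB(1)$, and
\begin{equation}\label{rate}
\lambda(x,v)=a(x)\big(\beta(x)\un_{x\cdot v>0}+\un_{x\cdot v\leq0}\big).
\end{equation}
We call \emph{medium} a pair $(a,\beta)$ of Borel functions on $\RR^d$ such that, for some constants,
\begin{itemize}
\item[$\Mun$ :] $0<a_{\min}\leq a(x)\leq a_{\max}<\infty$ for all $x$;
\item[$\Mdeux$ :] $1<\beta_1\leq\beta(x)\leq\beta_2<\infty$ for all $x$.
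\end{itemize}
The function $\beta$ is the \emph{bias}. Constant media give the model of \cite{CRS,MW}. If the coefficients are frozen at a point $x\neq0$, the stationary mean velocity is
\[
-\frac{\beta(x)-1}{\beta(x)+1}\Big(\int|v_1|\,Q(\dt v)\Big)\frac{x}{|x|}.
\]
It points exactly towards the origin, and its norm is bounded below. Our main result is that the process may nevertheless go the other way.

\begin{Theo}\label{main}
Let $d\geq2$ and $1<\beta_1<\beta_2<\infty$. There exist a medium with bias in $[\beta_1,\beta_2]$, of class $C^\infty$ with bounded derivatives of all orders, and a constant $c>0$ such that, for every $(x,v)\in E$,
\[
\liminf_{t\to\infty}\frac{|X_t|}{t}\geq c\qquad\PP_{x,v}\text{-almost surely.}
\]
\end{Theo}

The bias can be as large as we like and as close to a constant as we like. It cannot be constant, and the dimension cannot be $1$, as the next two results show. Neither requires any regularity of $a$.

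\begin{Theo}\label{slow}
Let $d\geq1$. There exists $\varepsilon>0$, depending only on $d,a_{\min},a_{\max},\beta_1,\beta_2$, with the following property. Suppose that $\Mun$ and $\Mdeux$ hold, and that $|\beta(x)-\beta(x')|\leq\varepsilon$ whenever $|x-x'|\leq1$ and $|x|$ is large enough. Then the process is exponentially ergodic, and its invariant law has a finite exponential moment.
\end{Theo}

\begin{Theo}\label{dimone}
Let $d=1$. Under $\Mun$ and $\Mdeux$, the process is exponentially ergodic, and its invariant law has a finite exponential moment.
\end{Theo}

Together, the three theorems settle the question for the rates \eqref{rate}.

\begin{Cor}
Let $d\geq1$ and $1<\beta_1\leq\beta_2<\infty$. The process is exponentially ergodic in every medium with bias in $[\beta_1,\beta_2]$ if and only if $d=1$ or $\beta_1=\beta_2$.
\end{Cor}

Motion against a bias is known in physics as negative mobility, see for instance \cite{GHMN} for swimmers in a corrugated channel. Negative chemotactic drifts have been obtained from a delayed response in a shear flow (\cite{LP}) and from hydrodynamic torques near a surface (\cite{Surf}). Our model has no wall, flow, torque or memory, and every tumble is isotropic.

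Let us describe the construction informally. There are planar densities that nearly all lines with direction outside a given sector $J$ miss, and whose integrals along the lines with direction in $J$ are bounded. A fine array of copies of such a density is seen only by the bacteria with velocity in $J$. Moreover, a bacterium which tumbles on it and picks a velocity outside $J$ tumbles again at once. The array therefore resamples velocities within $J$ and ignores the others. A chain of such selective materials, with two alternating biases, drives the velocity to an almost tangential direction. The bacterium then circles around the origin, and loses almost no ground. On its way it crosses layers from which it is sometimes sent on a run in a less tangential direction. These layers are placed so that the inward runs are stopped early and the outward runs are not.

Several of the tools are classical. The densities are a variant of the digit constructions of Besicovitch sets (\cite{Saw,Wol}), and the idea of prescribing projections direction by direction is that of Falconer's digital sundial (\cite{Fal}). The chain of materials is a ratchet (\cite{Rei}) acting on the direction, and we analyse it with a perturbed test function (\cite{PSV}). For the homogenization of transport equations with oscillating coefficients or in perforated domains, see \cite{DG,BCG}; we do not know of an earlier use of Besicovitch-type sets to change the effective collision kernel. The proof of Theorem \ref{slow} adapts the entropy argument behind Nash's moment bound (\cite{Nash}), which T\'oth (\cite{Toth}) extended to non-reversible random walks.

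\bigskip
Section \ref{prelim} contains criteria for ergodicity and for escape. Theorem \ref{main} is proved in Section \ref{secmain}, Theorem \ref{slow} in Section \ref{secslow} and Theorem \ref{dimone} in Section \ref{secone}. The letters $c$ and $C$ denote positive constants whose values may change from line to line.

\section{Preliminaries}\label{prelim}

\subsection{About ergodicity}

Let $(\tP_t)_{t\geq0}$ be the semi-group of $(X,V)$. Exponential ergodicity means that $\|\tP_t((x,v),\cdot)-\pi\|_{TV}\leq M(x,v)\expo^{-ct}$ for a probability measure $\pi$, a finite function $M$ and some $c>0$. We use Harris' theorem in the following form.

\begin{Theo}[\cite{HM}]\label{harris}
Let $\tP$ be a Markov kernel and $H$ a finite non-negative function with $\tP H\leq\gamma H+K$, where $0<\gamma<1$. Suppose that, for some $R>2K/(1-\gamma)$, the measures $\tP(z,\cdot)$ with $H(z)\leq R$ are all bounded below by the same non-zero measure. Then $\tP$ has a unique invariant probability measure $\pi$. Moreover $\pi(H)<\infty$, and $\|\tP^n(z,\cdot)-\pi\|_{TV}\leq C\expo^{-cn}(1+H(z))$.
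\end{Theo}

\subsection{Description of the process}

Set $\lambda_{\max}=\beta_2a_{\max}$. Let $T_0=0$, let $T_1<T_2<\cdots$ be the jump times, and put $\tau_n=T_n-T_{n-1}$. A run started from $(x,v)$ has a duration with density
\begin{equation}\label{run}
\lambda(x+tv,v)\,\expo^{-\int_0^t\lambda(x+sv,v)\dt s}\in\big[a_{\min}\expo^{-\lambda_{\max}t},\ \lambda_{\max}\expo^{-a_{\min}t}\big].
\end{equation}
The process can be built so that $\tau_n\leq E_n/a_{\min}$, where the $E_n$ are independent standard exponential variables. The positions $Y_n=X_{T_n}$, $n\geq1$, form a Markov chain. We call it the \emph{jump chain} and denote its kernel by $P$.

\subsection{Two drift criteria}

\begin{Prop}\label{ergcrit}
Let $F$ be a Lipschitz function on $\RR^d$ with $F(x)\geq c|x|$. Suppose that, for some $T>0$, we have $\EE_{x,v}[F(X_T)]\leq F(x)-1$ for all $v$ and all large $|x|$. Then the process is exponentially ergodic, and its invariant law has a finite exponential moment.
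\end{Prop}

\begin{proof}
The variable $F(X_T)-F(x)$ is uniformly bounded. For small $\alpha>0$, the function $H=\expo^{\alpha F}$ therefore satisfies $\tP_TH\leq\gamma H+K$ with $\gamma<1$. It follows that $\tP_{nT}H\leq\gamma H+K/(1-\gamma)$ for all $n\geq1$.

Let $|x|\leq R$ and $t\geq R+5$. Consider the paths with exactly two jumps before $t$, at times $t_1\in[0,1]$ and $t_2\in[t-1,t]$, with new velocities $w_1$ and $w_2$. They have density at least $a_{\min}^2\expo^{-\lambda_{\max}t}$ with respect to $\dt t_1\dt t_2Q(\dt w_1)Q(\dt w_2)$. When only $w_1$ varies, $X_t=x+t_1v+(t_2-t_1)w_1+(t-t_2)w_2$ covers uniformly a ball of radius at most $t$ which contains $\cB(1)$. Hence $\tP_t((x,v),\cdot)\geq c_t\,Q\otimes Q$ with $c_t>0$.

Theorem \ref{harris} thus applies to $\tP_{nT}$ for large $n$. By uniqueness, $\pi$ is invariant for every $\tP_t$. We conclude because the distance to $\pi$ is non-increasing in $t$.
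\end{proof}

We call a Borel function $F$ \emph{admissible} if $|F(x)-F(x')|\leq C(1+|x-x'|)$ for all $x,x'$.

\begin{Prop}\label{esccrit}
Let $F$ be admissible, with $\sup F=+\infty$. Suppose that $PF-F\geq c>0$ outside a compact set $K$. Then there is $c'>0$ such that $\liminf_{t\to\infty}|X_t|/t\geq c'$ almost surely, for every initial condition.
\end{Prop}

\begin{proof}
By \eqref{run}, the increments of $F(Y_n)$ have a uniformly bounded conditional exponential moment. So $P\expo^{-\gamma F}\leq\expo^{-\gamma F}$ outside $K$ for some $\gamma>0$. There is a ball on which $F\geq\sup_KF+1$. From $K$, the chain jumps to this ball with a probability bounded below, again by \eqref{run}. From the ball, it never returns to $K$ with probability at least $1-\expo^{-\gamma}$, by optional stopping. Hence $K$ is almost surely visited finitely many times.

The law of large numbers for martingales now gives $\liminf F(Y_n)/n\geq c$. The result follows, since $F(x)\leq C(1+|x|)$, $\limsup T_n/n\leq1/a_{\min}$ and $\tau_n/n\to0$.
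\end{proof}

\section{Main result}\label{secmain}

We fix $d\geq2$ and $1<\beta_1<\beta_2$. Most of the work takes place in the plane. Let $\nu$ be the law of the first two coordinates under $Q$. It is rotation invariant, has a bounded density, and charges every non-empty open subset of the unit disc.

We begin with a \emph{flat} model, in which the outward direction is $(1,0)$ at every point. For $\gamma\geq1$, set
\[
\ell_\gamma(v)=\gamma\un_{v_1>0}+\un_{v_1\leq0}.
\]
On $\RR^2$, periodic means $\ZZ^2$-periodic, and $\TT^2=\RR^2/\ZZ^2$. In Section \ref{ideal} we obtain an outward drift with tumbles that select directions. In Section \ref{real} we imitate them by isotropic tumbles. Sections \ref{radial} and \ref{end} return to the process \eqref{generator}.

\subsection{Mixtures of selective materials}\label{ideal}

Write $v=\pm|v|(\sin\theta,\cos\theta)$ with $\theta\in(0,\pi)$, so that the sign is that of $v_1$. Under $\nu$, the speed, the sign and $\theta$ are independent, and the last two are uniform. For $0\leq\theta'<\theta''\leq\pi$, the \emph{sector} $J(\theta',\theta'')$ is the set of vectors, of both signs, with $\theta'<\theta<\theta''$. We call $J(0,\pi)$ the full sector. The finitely many lines which bound the sectors in use are $\nu$-negligible, and we discard them. We write $\langle f\rangle_J=\nu(J)^{-1}\int_Jf\dt\nu$.

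A \emph{material} is a triple $(\rho,\gamma,J)$, where $\rho$ is a smooth positive periodic function, $\gamma\in\{\beta_1,\beta_2\}$ and $J$ is a sector. A \emph{mixture} is a family of materials $(\rho_j,\gamma_j,J_j)_{0\leq j\leq m}$ in which $J_0$ is the only full sector. Material $j$ causes jumps at rate
\[
\lambda_j(x,v)=\rho_j(x)\ell_{\gamma_j}(v)\un_{J_j}(v),
\]
and the new velocity then has law $\nu(\cdot\,|J_j)$. The generator is
\[
\cL h(x,v)=v\cdot\nabla_xh(x,v)+\sum_{j=0}^m\lambda_j(x,v)\big(\langle h(x,\cdot)\rangle_{J_j}-h(x,v)\big).
\]
At each jump we record the position and the index of the material responsible for it. For a function $u$ on $\RR^2\times\{0,\dots,m\}$, the mean value of $u$ at the end of a run started from $(x,v)$ is
\begin{equation}\label{defR}
\cR u(x,v)=\sum_j\int_0^\infty u(x+tv,j)\,\lambda_j(x+tv,v)\,\expo^{-\Lambda(t)}\dt t,
\end{equation}
where $\Lambda=\sum_j\Lambda_j$ and $\Lambda_j(t)=\int_0^t\lambda_j(x+sv,v)\dt s$. The recorded chain has kernel $\cP u(x,i)=\langle\cR u(x,\cdot)\rangle_{J_i}$. We say that $u$ is a \emph{corrected coordinate} if $u(x,i)-x_1$ is continuous and periodic in $x$ for each $i$.

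\begin{Prop}\label{mixture}
There exist a mixture and a corrected coordinate $u$ such that $\inf(\cP u-u)>0$.
\end{Prop}

We first build the part of the mixture which makes the velocity almost vertical. This is the only place where $\beta_1\neq\beta_2$ is used.

Let $\alpha\in(0,\pi/2)$, $A=J(0,\alpha)$ and $A^c=J(\alpha,\pi)$. For $n\geq4$, take equally spaced angles $\alpha=\theta_0<\dots<\theta_{n+1}=\pi$, and put $I_j=J(\theta_j,\theta_{j+1})$ for $0\leq j\leq n$. For $1\leq j\leq n$, let $J_j=J(\theta_{j-1},\theta_{j+1})=I_{j-1}\cup I_j$, and let $\gamma_j$ be $\beta_1$ if $j$ is odd and $\beta_2$ if $j$ is even. On $A^c$, consider the jump generator
\[
\cG f(v)=\sum_{j=1}^n2^{-j}\ell_{\gamma_j}(v)\un_{J_j}(v)\big(\langle f\rangle_{J_j}-f(v)\big).
\]
Finally, set $B=J(0,\pi/2)$ and $c_*=\frac12\frac{\beta_1-1}{\beta_1+1}\int|v|\dt\nu$.

\begin{Lem}\label{pump}
The generator $\cG$ has a unique invariant law $\mu_n$. There is a bounded linear operator $f\mapsto\chi$ on the bounded functions on $A^c$ such that $\cG\chi=\mu_n(f)-f$. For fixed $\alpha$, as $n\to\infty$,
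\[
\mu_n(v_1)\to0,\qquad\mu_n(B)\to0,\qquad\liminf\mu_n(v_2)\geq2c_*.
\]
\end{Lem}

\begin{proof}
From any velocity, the process can go down the sectors $I_j$ and end with a jump due to material $1$. Thus $\expo^{\cG}(v,\cdot)\geq c\,\nu(\cdot\,|J_1)$ for all $v$. This Doeblin condition gives the first two statements, with $\chi=\int_0^\infty\expo^{t\cG}(f-\mu_n(f))\dt t$.

On $I_j$, the total jump rate $\bar\lambda$ is a constant multiple of $\ell_{\bar\gamma_j}$, where
\[
\bar\gamma_0=\gamma_1,\qquad\bar\gamma_j=\frac{2\gamma_j+\gamma_{j+1}}3\quad(1\leq j\leq n-1),\qquad\bar\gamma_n=\gamma_n.
\]
Define $p=p_j/\ell_{\bar\gamma_j}$ on $I_j$, where $p_0=1$ and
\begin{equation}\label{recursion}
p_{j-1}\Big(1+\frac{\gamma_j}{\bar\gamma_{j-1}}\Big)=p_j\Big(1+\frac{\gamma_j}{\bar\gamma_j}\Big),\qquad1\leq j\leq n.
\end{equation}
Equation \eqref{recursion} says that $\ell_{\gamma_j}p$ has the same average on $I_{j-1}$ and on $I_j$, hence also on $J_j$. For $v\in I_j$, it follows that
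\[
\sum_i2^{-i}\un_{J_i}(v)\big(\langle\ell_{\gamma_i}p\rangle_{J_i}-\ell_{\gamma_i}(v)p(v)\big)=\langle\bar\lambda p\rangle_{I_j}-\bar\lambda(v)p(v)=0,
\]
because $\bar\lambda p$ is constant on $I_j$. The left-hand side is the adjoint of $\cG$ applied to $p$, so $\mu_n$ is proportional to $p\,\nu$.

The ratios $p_j/p_{j-1}$ lie between $(1+\beta_2)^{-1}$ and $1+\beta_2$. For $2\leq j\leq n-1$, write $\gamma=\gamma_j$ and $\gamma'=\gamma_{j\pm1}$. Then
\[
\frac{p_j}{p_{j-1}}=\frac{2\gamma+\gamma'}{2\gamma'+\gamma}\cdot\frac{4\gamma+2\gamma'}{5\gamma+\gamma'}.
\]
For $2\leq j\leq n-2$, this gives
\[
\frac{p_{j+1}}{p_{j-1}}=\frac{(4\beta_1+2\beta_2)(4\beta_2+2\beta_1)}{(5\beta_1+\beta_2)(5\beta_2+\beta_1)}=1+\frac{3(\beta_2-\beta_1)^2}{(5\beta_1+\beta_2)(5\beta_2+\beta_1)}=:q>1.
\]
So $\mu_n(I_{n-j})\leq Cq^{-j/2}$ with $C$ independent of $n$, and $\theta\to\pi$ in $\mu_n$-probability. This proves the first two limits. Under $\mu_n$, the speed keeps its law and is independent of the direction. Given $\theta\in(\theta_j,\theta_{j+1})$, the sign has mean $-\frac{\bar\gamma_j-1}{\bar\gamma_j+1}\leq-\frac{\beta_1-1}{\beta_1+1}$. Since $\cos\theta\to-1$, the third limit follows.
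\end{proof}

\begin{proof}[Proof of Proposition \ref{mixture}]
The mixture depends only on $\xi=x_2$. It consists of the materials $(\kappa2^{-j},\gamma_j,J_j)$, $1\leq j\leq n$, where $\kappa>0$, and of the two materials
\[
(\rho(\xi),\beta_1,J(0,\pi))\qquad\text{and}\qquad(\sigma(\xi),\beta_1,B).
\]
We choose $\rho$ and $\sigma$ first, then $\alpha$, then $n$, and $\kappa$ last. We write $\ell=\ell_{\beta_1}$.

\medskip\noindent
\emph{Step 1: choice of $\rho$ and $\sigma$.} For a smooth $1$-periodic function $r\geq1$, set
\[
D(\xi)=\int\nu(\dt v)\int_0^\infty\Big(\expo^{-\frac{\beta_1}{|v|}\int_0^lr(\xi+y)\dt y}-\expo^{-\frac1{|v|}\int_0^lr(\xi-y)\dt y}\Big)\dt l.
\]
Take $r$ equal to $1$ on $[0,1/2]$, with $\int_{-\delta}^0r\geq1/\delta$. At $\xi=0$, the first term is bounded below by a positive constant independent of $\delta$, and the second is at most $\delta+\expo^{-1/\delta}$. We can therefore fix $r$ with $D(0)>0$. Since $D$ is continuous, there is a smooth positive $1$-periodic function $\rho$ with
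\begin{equation}\label{rhoD}
\int_0^1\rho D\,\dt\xi>0.
\end{equation}
After multiplying $\rho$ by a small constant we have $\rho<r$, and we set $\sigma=r-\rho$.

\medskip\noindent
\emph{Step 2: a test function.} For $v\in A$, the total jump rate is $\ell(v)r(\xi)$, and the mean duration of a run is
\[
\bar\tau(\xi,v)=\int_0^\infty\expo^{-\ell(v)\int_0^tr(\xi+sv_2)\dt s}\dt t.
\]
This function is smooth in $\xi$, with bounds uniform in $v$, and $v_2\partial_\xi\bar\tau-\ell r\bar\tau=-1$. Put
\[
w(\xi,v)=v_1\bar\tau(\xi,v)-\alpha^{3/2},\qquad M(\xi)=\int_Aw(\xi,v)\,\nu(\dt v).
\]
For $v=\pm|v|(\sin\theta,\cos\theta)$ and $\theta\to0$, the quantity $|v|\bar\tau(\xi,v)$ converges uniformly to the integral in $l$ of the first or of the second exponential in $D$, according to the sign. Since $\nu(A)=\alpha/\pi$, we obtain
\begin{equation}\label{Mexp}
M(\xi)=\frac{\alpha^2}{4\pi}D(\xi)+o(\alpha^2)\quad\text{as }\alpha\to0,\text{ uniformly in }\xi.
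\end{equation}
From now on, $n$ is large enough, depending on $\alpha$, for $\mu_n(v_2)\geq c_*$ to hold. Let $\varphi$ be a $1$-periodic function with
\[
\varphi'=\frac{\mu_n(\ell)}{\mu_n(v_2)}\Big(\int_0^1\rho M\,\dt\xi-\rho M\Big).
\]
Then $|\varphi'|\leq C\alpha^2$, with $C$ independent of $\alpha$, $n$ and $\kappa$. Define
\[
h_0(x,v)=x_1+\varphi(\xi)+w(\xi,v)\un_A(v).
\]

\noindent
\emph{Step 3: choice of $\alpha$.} We have $A\subset B$ and $\nu(B)=1/2$. For $v\in A$, the equation for $\bar\tau$ gives
\begin{align*}
\cL h_0&=v_1+v_2\varphi'+v_2\partial_\xi w+\ell\rho(M-w)+\ell\sigma(2M-w)\\
&=\ell r\alpha^{3/2}+v_2\varphi'+\ell(\rho+2\sigma)M\ \geq\ \alpha^{3/2}-C\alpha^2.
\end{align*}
We fix $\alpha$ so small that this bound is positive and that $\int_0^1\rho M\dt\xi>0$. The latter is possible by \eqref{rhoD} and \eqref{Mexp}.

\medskip\noindent
\emph{Step 4: choice of $n$ and $\kappa$.} On $A^c$, the function $h_0$ does not depend on $v$, so $\cG h_0=0$. For $v\in A^c$ we thus have
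\[
\cL h_0=f(\xi,v):=v_1+v_2\varphi'+\ell(v)\big(\rho+2\sigma\un_B(v)\big)M.
\]
By the definition of $\varphi$,
\[
\mu_n(f(\xi,\cdot))=\mu_n(\ell)\int_0^1\rho M\,\dt\xi+\mu_n(v_1)+2\mu_n(\ell\un_B)\,\sigma(\xi)M(\xi).
\]
Here $\mu_n(\ell)\geq1$, and $M$ does not depend on $n$. By Lemma \ref{pump}, we can fix $n$ so that this expression has a positive lower bound.

Let $\chi(\xi,\cdot)$ be the solution of $\cG\chi=\mu_n(f)-f$ given by the same lemma. It is periodic and $C^1$ in $\xi$, and $\chi$ and $\partial_\xi\chi$ are bounded and independent of $\kappa$. For $h=h_0+\kappa^{-1}\chi\un_{A^c}$, we get
\[
\cL h=\un_A\,\cL h_0+\un_{A^c}\,\mu_n(f)+O(1/\kappa).
\]
For large $\kappa$, we therefore have $\cL h\geq c>0$.

\medskip\noindent
\emph{Step 5: conclusion.} The function $u(x,i)=\langle h(x,\cdot)\rangle_{J_i}$ is a corrected coordinate. Integrating the derivative of $t\mapsto h(x+tv,v)\expo^{-\Lambda(t)}$, we find
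\[
\cR u(x,v)-h(x,v)=\int_0^\infty\cL h(x+tv,v)\,\expo^{-\Lambda(t)}\dt t.
\]
The rates are bounded, so the right-hand side has a positive lower bound. Averaging over $v\in J_i$ ends the proof.
\end{proof}

\subsection{From selective to isotropic tumbles}\label{real}

Let $(a^\flat,\beta^\flat)$ be a periodic medium on $\RR^2$. We denote by $P^\flat$ the kernel of the jump chain of the flat process which jumps at rate $a^\flat(x)\ell_{\beta^\flat(x)}(v)$ and draws its new velocities from $\nu$.

\begin{Prop}\label{flat}
There exist a smooth periodic medium $(a^\flat,\beta^\flat)$ with bias in $[\beta_1,\beta_2]$, and a continuous periodic function $\psi$, such that $u^\flat(x)=x_1+\psi(x)$ satisfies $\inf(P^\flat u^\flat-u^\flat)>0$.
\end{Prop}

The building block is given by the next lemma. It is essential that the constant in (i) does not depend on $\eta$.

\begin{Lem}\label{blind}
Let $J$ be a sector which is not full, and let $\mathcal D$ be a disc. Let $K\subset J$ and $K'\subset\RR^2\setminus\overline J$ be compact sets of unit vectors. There is a constant $C$ such that, for every $\eta>0$, some smooth probability density $G$ supported in $\mathcal D$ satisfies:
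\begin{enumerate}
\item[(i)] $\int_\RR G(x+s\omega)\dt s\leq C$ for all $x\in\RR^2$ and $\omega\in K$;
\item[(ii)] for every $\omega\in K'$, the orthogonal projection of $\mathrm{supp}\,G$ on $\omega^\perp$ has length at most $\eta$.
\end{enumerate}
\end{Lem}

\begin{proof}
An invertible affine map changes the quantities in (i) and (ii) by bounded factors. We may thus assume that $J=\{v_1v_2<0\}$, and it is enough to find $G$ with support in a bounded set independent of $\eta$. For some $S\geq1$, the directions of $K$ have slopes in $[-S,-1/S]$ and those of $K'$ have slopes in $[0,S]$. For $N\geq1$, set
\[
\phi(t)=\frac SN\sum_{j=1}^N2^{-j}\lfloor2^jt\rfloor,\qquad0\leq t<1.
\]
Take the law of $(t,\phi(t))$, with $t$ uniform, and let $G$ be its convolution with a smooth probability density supported in the centred disc of radius $2^{-N}/N$. The support of $G$ is within distance $1$ of $[0,1]\times[0,S]$.

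Let $p\in[1/S,S]$. Since $\phi$ is non-decreasing, the law of $\phi(t)+pt$ has a density bounded by $1/p$. The same then holds for the law of $x_2+px_1$ under $G$. The integral of $G$ along any line of slope $-p$ is therefore at most $\sqrt{1+p^2}/p$, which proves (i).

Let now $p\in[0,S]$, and choose $k\in\{0,\dots,N\}$ with $|S(N-k)/N-p|\leq S/N$. On a dyadic interval of length $2^{-k}$, the terms $2^{-j}\lfloor2^jt\rfloor$ with $j\leq k$ are constant. Those with $j>k$ lie in $[t-2^{-j},t]$. Hence $\phi(t)-pt$ oscillates by at most $2^{1-k}S/N$ on this interval. The image of $\mathrm{supp}\,G$ under $x\mapsto x_2-px_1$ is thus covered by $2^k$ intervals of total length at most $(4S+2)/N$. This gives (ii) for large $N$.
\end{proof}

Fix the mixture $(\rho_j,\gamma_j,J_j)_{0\leq j\leq m}$ and the function $u$ of Proposition \ref{mixture}. Let $\rho_{\min}>0$ and $\rho_{\max}$ be common bounds for the $\rho_j$. Choose closed discs $\mathcal D_1,\dots,\mathcal D_m$ of the same radius $r_0$, such that the concentric discs of radius $2r_0$ are disjoint and contained in $(0,1)^2$.

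For $1\leq j\leq m$ and $k\geq1$, let each of $K_{j,k}$ and $K'_{j,k}$ be a pair of opposite closed arcs of positive length. We take them increasing with $k$, and exhausting the unit vectors of $J_j$ and of $\RR^2\setminus\overline{J_j}$ respectively. Let $C_k\geq1$ be a constant for which Lemma \ref{blind} holds with $(J_j,\mathcal D_j,K_{j,k},K'_{j,k})$ for every $j$. Choose $\varepsilon_k$ such that
\[
1/\varepsilon_k\text{ is an integer}\qquad\text{and}\qquad\varepsilon_kC_k\leq1/k.
\]
We then apply the lemma with $\eta=\varepsilon_k^2$, and call $G_j^k$ the periodic extension of the density it provides. Set $G_0^k=1$ and $g_j^k(x)=G_j^k(x/\varepsilon_k)$. Each $g_j^k$ is a probability density on $\TT^2$.

The $k$-th approximation of the mixture has the rates
\[
\lambda_j^k(x,v)=\rho_j(x)g_j^k(x)\ell_{\gamma_j}(v),\qquad0\leq j\leq m,
\]
and \emph{all} its new velocities are drawn from $\nu$. We define $\Lambda_j^k$ and $\cR_k$ as in \eqref{defR} with these rates. The recorded chain now has kernel $\cP_ku(x,i)=\int\cR_ku(x,v)\nu(\dt v)$.

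To compare $\cR_k$ with $\cR$, we introduce
\[
\Gamma_j^k(x,v,t)=\int_0^tg_j^k(x+sv)\dt s,\qquad\Delta_k(x,v,t)=\max_{0\leq j\leq m}\,\sup_{s\leq t}\big|\Gamma_j^k(x,v,s)-s\un_{J_j}(v)\big|.
\]
If $x$ belongs to one of the discs $\varepsilon_k(\mathcal D_i+z)$, $z\in\ZZ^2$, we set $O_k(x,v)=\Gamma_i^k(x,v,t_*)$, where $t_*$ is the time at which $x+tv$ leaves this disc. Finally, $\QQ_i^k$ denotes the probability measure $g_i^k(x)\dt x\,\nu(\dt v)$ on $\TT^2\times\RR^2$.

\begin{Lem}\label{lines}
The following properties hold.
\begin{enumerate}
\item[(a)] For $0\leq i\leq m$ and $t,\delta>0$, $\ \QQ_i^k\big(v\in J_i,\ \Delta_k(x,v,t)>\delta\big)\to0$ as $k\to\infty$.
\item[(b)] For $1\leq i\leq m$ and $b>0$, $\ \QQ_i^k\big(v\notin J_i,\ O_k(x,v)\leq b\big)\to0$ as $k\to\infty$.
\item[(c)] There are $c,C>0$ such that $\nu\big(\{v:\sum_j\Gamma_j^k(x,v,1)\leq C\}\big)\geq c$ for all $k$ and all $x$.
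\end{enumerate}
\end{Lem}

\begin{proof}
We start with a counting estimate. Let $G\geq0$ be continuous and periodic with mean $1$, and let $K$ be a union of two arcs, of total length $|K|$. Let $\mathcal V(s)$ be the integral of $G$ over $\{x+s'\omega:0\leq s'\leq s,\ \omega\in K\}$. For $s\geq1$, the boundary of this set meets $O(s)$ unit cells, so $\mathcal V(s)=|K|s^2/2+O(s)$. An integration by parts gives, for $t\geq1$,
\begin{equation}\label{count}
\int_K\int_1^tG(x+s\omega)\,\dt s\,\dt\omega=\int_1^t\frac{\dt\mathcal V(s)}s=|K|(t-1)+O(1+\log t),
\end{equation}
with an absolute implied constant.

\medskip\noindent
\emph{Proof of (a).} We first show that
\begin{equation}\label{leb}
\Delta_k(\cdot,\cdot,t)\to0\quad\text{in measure for }\dt x\,\nu(\dt v).
\end{equation}
Let $j\geq1$, $G=G_j^k$, $K=K_{j,k}$ and $T\geq2$. By translation invariance on $\TT^2$,
\[
\int_K\int_{\TT^2}\Big(\int_0^TG(x+s\omega)\dt s\Big)^2\dt x\,\dt\omega
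=2\int_0^T\int_{\TT^2}G(x)\Big(\int_K\int_0^{t'}G(x+s\omega)\,\dt s\,\dt\omega\Big)\dt x\,\dt t'.
\]
We bound the last bracket by Lemma \ref{blind}(i) for $s\leq1$ and by \eqref{count} for $s\geq1$. It is at most $|K|t'+C(C_k+\log T)$. The mean in $x$ of $\int_0^TG(x+s\omega)\dt s$ is $T$, so
\[
\int_K\int_{\TT^2}\Big(\frac1T\int_0^TG(x+s\omega)\dt s-1\Big)^2\dt x\,\dt\omega\leq C\,\frac{C_k+\log T}T.
\]
On the other hand, let $\omega\in K'_{j,k}$. By Lemma \ref{blind}(ii), the set of $x\in\TT^2$ for which $\int_0^TG(x+s\omega)\dt s\neq0$ has measure at most $\varepsilon_k^2(T+1)$.

For fixed $t$ and $|v|$, both bounds tend to $0$ when $T=t|v|/\varepsilon_k$. The map $x\mapsto x/\varepsilon_k$ preserves the Lebesgue measure on $\TT^2$, so $\Gamma_j^k(x,v,t)\to t\un_{J_j}(v)$ in measure for each $t$. Since $\Gamma_j^k$ is non-decreasing in $t$, this implies \eqref{leb}.

We now pass to $\QQ_i^k$. For each $v$, the non-negative function $\Gamma_i^k(\cdot,v,1)$ has mean $1$. By Scheff\'e's lemma, $\Gamma_i^k(\cdot,\cdot,1)$ therefore tends to $1$ in $L^1(\TT^2\times J_i)$. For $s\in[0,1]$, we have $\Delta_k(y+sv,v,t)\leq2\Delta_k(y,v,t+1)$. Substituting $x=y+sv$ and averaging over $s\in[0,1]$, we get
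\[
\QQ_i^k\big(v\in J_i,\ \Delta_k(x,v,t)>\delta\big)\leq\int_{J_i}\int_{\TT^2}\Gamma_i^k(y,v,1)\,\un_{\Delta_k(y,v,t+1)>\delta/2}\,\dt y\,\nu(\dt v).
\]
The right-hand side tends to $0$ by \eqref{leb} and the $L^1$ convergence.

\medskip\noindent
\emph{Proof of (b).} Let $v/|v|\in K'_{i,k}$, and consider one of the $\varepsilon_k^{-2}$ discs which carry $g_i^k$ in $\TT^2$. Since $|v|\leq1$, the quantity $O_k(x,v)$ is at least the integral of $g_i^k$, for arc length, from $x$ to the boundary of the disc in direction $v$. On each line parallel to $v$, the points of the disc with $O_k\leq b$ thus carry a $g_i^k$-mass at most $b$. The lines which meet the support of $g_i^k$ in the disc have transverse measure at most $\varepsilon_k^3$. Hence $\int_{\TT^2}g_i^k\un_{O_k\leq b}\,\dt x\leq b\varepsilon_k$. The other velocities outside $J_i$ have a $\nu$-measure which tends to $0$.

\medskip\noindent
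\emph{Proof of (c).} Let $x'=x/\varepsilon_k$. Among the discs $\mathcal D_j+z$, at most one is at distance less than $r_0$ from $x'$. Let $i$ be its index, or $i=1$ if there is none, and let $K=K_{i,1}\subset K_{i,k}$. In
\[
\int_K\int_0^{1/\varepsilon_k}\sum_{j\geq1}G_j^k(x'+s\omega)\,\dt s\,\dt\omega,
\]
this disc contributes at most $2\pi C_k$. For $s\leq1$, the other discs contribute at most $9m/r_0$, by polar coordinates. The range $s\geq1$ contributes at most $C/\varepsilon_k$, by \eqref{count}. Multiplying by $\varepsilon_k$, we obtain $\int_K\sum_j\Gamma_j^k(x,\omega,1)\dt\omega\leq C$, uniformly in $k$ and $x$. By Markov's inequality, the integrand is at most $2C/|K|$ on half of $K$. We conclude because $\Gamma_j^k(x,s\omega,1)\leq2\Gamma_j^k(x,\omega,1)$ for $s\in[1/2,1]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{flat}]
Material $0$ is the same in the mixture and in all its approximations, and its rate is at least $\rho_{\min}$. The functions $\cR u-x_1$, $\cR_ku-x_1$ and $\cP_ku-u$ are therefore bounded uniformly in $k$. They are also periodic.

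\medskip\noindent
\emph{Step 1: the drift is positive at most points.} Let $E_0,\dots,E_m$ be independent standard exponential variables. In the mixture, let clock $j$ ring when $\Lambda_j$ reaches $E_j$. In the approximation, let it ring when $\Lambda_j^k$ reaches $E_j$. A run ends when the first clock rings, so both runs last at most $E_0/\rho_{\min}$.

Suppose that $\Delta_k(x,v,t)\leq\delta$. Since the $\rho_j$ are Lipschitz, an integration by parts gives $|\Lambda_j^k-\Lambda_j|\leq C(1+t)\delta$ on $[0,t]$. Each $\Lambda_j$ either vanishes identically or has its slope in $[\rho_{\min},\beta_2\rho_{\max}]$. Outside an event of probability at most $\expo^{-\rho_{\min}t/2}+C(1+t)\delta$, the two runs are thus ended by the same clock, at times which differ by at most $C(1+t)\delta$. The function $u$ is uniformly continuous. Taking $t$ large and then $\delta$ small, we deduce from Lemma \ref{lines}(a) that
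\[
\int_{\{v\in J_i\}}|\cR_ku-\cR u|\,\dt\QQ_i^k\longrightarrow0.
\]

Let now $i\geq1$ and $g_i^k(x)>0$. The point $x$ lies in a disc of diameter less than $\varepsilon_k$, on which $g_j^k=0$ for $j\notin\{0,i\}$. In the approximation, the run is ended inside this disc by clock $i$ with probability at least
\[
1-\expo^{-\rho_{\min}O_k(x,v)}-\beta_2\rho_{\max}\varepsilon_k/|v|.
\]
By Lemma \ref{lines}(b), it follows that
\[
\int_{\{v\notin J_i\}}|\cR_ku(x,v)-u(x,i)|\,\dt\QQ_i^k\longrightarrow0.
\]
Let $\mathfrak m_k$ be the measure on $\TT^2\times\{0,\dots,m\}$ given by $\mathfrak m_k(\dt x,i)=g_i^k(x)\dt x$. The two limits show that
\[
\int\big|(\cP_ku-u)(x,i)-\nu(J_i)(\cP u-u)(x,i)\big|\,\dt\mathfrak m_k\longrightarrow0.
\]
By Proposition \ref{mixture}, there is $c_0>0$ such that the sets $\mathcal N_k=\{\cP_ku-u<c_0\}$ satisfy $\mathfrak m_k(\mathcal N_k)\to0$.

\medskip\noindent
\emph{Step 2: from any starting point, the chain is soon unlikely to be in $\mathcal N_k$.} We view $\cP_k$ as a kernel on $\TT^2\times\{0,\dots,m\}$. Put $\bar g=\sum_jg_j^k$ and $\lambda^k=\sum_j\lambda_j^k\geq\rho_{\min}\bar g$. The density of $\mathfrak m_k\cP_k$ at $(y,j)$ is
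\[
\int\nu(\dt v)\,\lambda_j^k(y,v)\int_0^\infty\bar g(y-tv)\,\expo^{-\int_0^t\lambda^k(y-sv,v)\dt s}\dt t\ \leq\ \frac{\beta_2\rho_{\max}}{\rho_{\min}}\,g_j^k(y).
\]
Thus $\mathfrak m_k\cP_k\leq C\mathfrak m_k$, with $C\geq1$ independent of $k$.

Write $\cP_k=\mathcal S+\mathcal S'$, where $\mathcal S$ is the contribution of the runs ended by clock $0$ at a time in $[1/2,1]$. By Lemma \ref{lines}(c), the mass of $\mathcal S(z,\cdot)$ is at least some $c_1>0$, for all $k$ and all states $z$. Since $\nu$ has a bounded density and $g_0^k=1$, we also have $\mathcal S(z,\cdot)\leq C\mathfrak m_k$. The identity $\cP_k^N=(\mathcal S')^N+\sum_{n<N}(\mathcal S')^n\mathcal S\,\cP_k^{N-1-n}$ then yields
\begin{equation}\label{avoid}
\sup_z\cP_k^N(z,\mathcal N_k)\leq(1-c_1)^N+NC^N\mathfrak m_k(\mathcal N_k).
\end{equation}

\noindent
\emph{Step 3: conclusion.} Let $u^\flat=\cP_k^Nu$, with $N\geq1$. This function does not depend on the index $i$, and $u^\flat-x_1$ is continuous and periodic. Moreover,
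\[
\cP_ku^\flat-u^\flat=\cP_k^N(\cP_ku-u)\geq c_0-C\sup_z\cP_k^N(z,\mathcal N_k).
\]
By \eqref{avoid}, this is at least $c_0/2$ if we choose $N$ large and then $k$ large. On functions of $x$ alone, $\cP_k$ is the kernel $P^\flat$ of the smooth periodic medium
\[
a^\flat=\sum_j\rho_jg_j^k\geq\rho_{\min},\qquad\beta^\flat=\frac1{a^\flat}\sum_j\gamma_j\rho_jg_j^k\in[\beta_1,\beta_2].\qedhere
\]
\end{proof}

\subsection{A Lyapunov function in the plane}\label{radial}

We now wrap the flat medium around the origin. Let $R_k=k^2/(2\pi)$ for $k\geq0$. For a point $y\in\RR^2$ with polar angle $\vartheta$ and $R_k\leq|y|<R_{k+1}$, set
\[
\Theta(y)=(|y|,R_k\vartheta)\in\TT^2.
\]
This is well defined because $2\pi R_k$ is an integer. Let $\mathrm{dist}(r)$ be the distance from $r$ to $\{R_k:k\geq0\}$. Choose a smooth function $\zeta:\RR_+\to[0,1]$ with bounded derivatives, equal to $0$ where $\mathrm{dist}\leq1$ and to $1$ where $\mathrm{dist}\geq2$. With $\zeta=\zeta(|y|)$, define
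\begin{equation}\label{medium}
a=1-\zeta+\zeta\,a^\flat\circ\Theta,\qquad\beta=(1-\zeta)\beta_1+\zeta\,\beta^\flat\circ\Theta.
\end{equation}
This is a smooth medium on $\RR^2$, with bounded derivatives of all orders and with bias in $[\beta_1,\beta_2]$. Let $P_2$ be the kernel of the jump chain of the planar process with rate \eqref{rate} and velocities drawn from $\nu$.

\begin{Prop}\label{plane}
There exist an admissible function $F$ on $\RR^2$, which tends to $+\infty$ at infinity, and $c_2>0$ such that $P_2F-F\geq c_2$ outside a compact set.
\end{Prop}

\begin{proof}
Let $U(y)=|y|+\psi(\Theta(y))$, with $\psi$ as in Proposition \ref{flat}, and let $c=\frac12\inf(P^\flat u^\flat-u^\flat)$. The function $U$ is admissible. We claim that $(P_2U-U)(y)\geq c$ when $\mathrm{dist}(|y|)$ is large enough.

Take any sequence with $\mathrm{dist}(|y_n|)\to\infty$. After extraction, $\Theta(y_n)$ converges to some $x\in\TT^2$. Let $\Omega_n$ be the rotation which maps $(1,0)$ to $y_n/|y_n|$. Since $R_{k+1}/R_k\to1$, we have $\Theta(y_n+\Omega_nw)\to x+w$ locally uniformly in $w$, and $\zeta=1$ at these points for large $n$. If $v_1\neq0$, the scalar product $(y_n+t\Omega_nv)\cdot\Omega_nv$ eventually has the sign of $v_1$, locally uniformly in $t$. By \eqref{run} and dominated convergence, $(P_2U-U)(y_n)\to(P^\flat u^\flat-u^\flat)(x)\geq2c$. This proves the claim.

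As $U(y)-|y|$ is bounded, there is $R$ such that
\begin{equation}\label{offseams}
(P_2U-U)(y)\geq c\quad\text{whenever}\quad U(y)\notin\bigcup_k[R_k-R,R_k+R].
\end{equation}

It remains to cross these intervals. Let $\Delta$ be the increment of $U$ over one step of the chain started from $y$. By \eqref{run}, there are $\bar C,p>0$ such that $\EE[\Delta^2]\leq\bar C^2$ and $\PP(\Delta\geq2)\geq p$ for all $y$. Put $\delta=c/\bar C^2$ and $K=(\bar C+c)/(2p)$.

We define a continuous function $\phi\geq1$ as follows. It equals $1$ up to $R_{k_0}-R$. For $k\geq k_0$, it equals $\expo^{K(t-R_k+R)}$ on $[R_k-R,R_k+R+2]$, then decreases with slope $-\delta$ until it reaches $1$, and stays there until $R_{k+1}-R$. This is possible for large $k_0$, because $R_{k+1}-R_k\to\infty$. The function $\phi$ is bounded and Lipschitz. Let $\Phi$ be a primitive of $\phi$, and let $F=\Phi\circ U$. Then $F$ is admissible and tends to $+\infty$. With $t=U(y)$, Taylor's formula reads
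\[
(P_2F-F)(y)=\phi(t)\,\EE[\Delta]-\frac\delta2\,\EE[\Delta^2]+\EE\int_0^\Delta(\Delta-s)\big(\phi'(t+s)+\delta\big)\dt s.
\]
The last integral is always non-negative. In the case \eqref{offseams}, the right-hand side is therefore at least $c/2$. If $t\in[R_k-R,R_k+R]$ with $k\geq k_0$, then $\phi'\geq K\phi(t)$ on $(t,t+2)$, so the integral is at least $2K\phi(t)$ on $\{\Delta\geq2\}$. The right-hand side is then at least $\phi(t)(2pK-\bar C)-c/2\geq c/2$. The remaining points $y$ form a bounded set.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{end}

If $d=2$, then $P=P_2$, and the theorem follows from Propositions \ref{plane} and \ref{esccrit}.

Let $d\geq3$. Write $x=(y,z)$ and $v=(v',v'')$ in $\RR^2\times\RR^{d-2}$. We use the medium \eqref{medium} and the function $F$, both regarded as functions of $y$ alone.

\medskip\noindent
\emph{Step 1: near the plane $z=0$.} Let $\delta\in(0,1)$ and $|z|\leq\delta|y|$. If $|y\cdot v'|>2\delta|y|$ and $t\leq\delta|y|$, then $(x+tv)\cdot v$ and $(y+tv')\cdot v'$ both have the sign of $y\cdot v'$. One step of $P$, projected on the plane, can thus be coupled with one step of $P_2$ so that they differ with probability at most $\nu(|v_1|\leq2\delta)+\expo^{-a_{\min}\delta|y|}$. The increments of $F$ have bounded second moments. By the Cauchy--Schwarz inequality, we can fix $\delta$ such that
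\begin{equation}\label{near}
PF-F\geq c_2/2\qquad\text{if }|z|\leq\delta|y|\text{ and }|y|\text{ is large.}
\end{equation}

\noindent
\emph{Step 2: the plane attracts.} Let $\bar\tau(x,v)$ be the mean duration of a run, and let $\check v=(v',-v'')$. The runs with velocities $v$ and $\check v$ meet the same values of $a$ and $\beta$, and
\[
(x+tv)\cdot v-(x+t\check v)\cdot\check v=2z\cdot v''.
\]
If $z\cdot v''>0$, we thus have $\lambda(x+tv,v)\geq\lambda(x+t\check v,\check v)$ for all $t$. Consequently,
\[
I(x):=\int z\cdot v''\,\bar\tau(x,v)\,Q(\dt v)=\int_{\{z\cdot v''>0\}}z\cdot v''\big(\bar\tau(x,v)-\bar\tau(x,\check v)\big)Q(\dt v)\leq0.
\]
Suppose moreover that $|z|\geq\max(\delta|y|,3)$. The velocities with $z\cdot v''\geq|z|/2$ and $|v'|\leq\delta/8$ have a positive $Q$-measure, which does not depend on $x$. They satisfy $x\cdot v>1$ and $x\cdot\check v<-1$. The two rates then differ by at least $(\beta_1-1)a_{\min}$ for $t\in[0,1]$, so
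\[
\bar\tau(x,\check v)-\bar\tau(x,v)\geq\big(1-\expo^{-(\beta_1-1)a_{\min}}\big)\int_1^\infty\expo^{-\lambda_{\max}t}\dt t.
\]
Hence $I(x)\leq-c_3|z|$ for such $x$, with $c_3>0$.

For $R\geq3$, let $W(z)=\sqrt{R^2+|z|^2}$. Its Hessian is at most $1/R$, so $PW-W\leq I/W+C/R$, with $C$ independent of $R$. We obtain
\begin{equation}\label{far}
PW-W\leq\frac CR-\frac{c_3}2\,\un_{|z|\geq\max(\delta|y|,R)}.
\end{equation}

\noindent
\emph{Step 3: conclusion.} Choose $K$ with $Kc_3/2\geq c_2+\sup|PF-F|$, and then $R$ with $KC/R\leq c_2/4$. The function $\widetilde F=F-KW$ is admissible, and it is not bounded above on $\{z=0\}$. Every point outside a large ball is covered by \eqref{near} or satisfies $|z|\geq\max(\delta|y|,R)$. In both cases \eqref{far} gives $P\widetilde F-\widetilde F\geq c_2/4$. Proposition \ref{esccrit} ends the proof. \qed

\section{Exponential ergodicity for a slowly varying bias}\label{secslow}

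In this section $d\geq1$, and the constants depend only on $d$ and on the bounds in $\Mun$ and $\Mdeux$. In the flat model with constant bias $\gamma$, the measure $\dt x\,Q(\dt v)/\ell_\gamma(v)$ is invariant for every $a$. We show that this fixes the mean velocity, uniformly in the medium and in the starting point.

\begin{Prop}\label{nash}
Let $\gamma\in[\beta_1,\beta_2]$, and let $a$ be a Borel function satisfying $\Mun$. Consider the process on $E$ with jump rate $a(x)\ell_\gamma(v)$ and kernel $Q$. Then, for all $(x,v)\in E$ and $t\geq2$,
\[
\big|\EE_{x,v}[(X_t-x)_1]-b_\gamma t\big|\leq C\sqrt{t\log t},\qquad\text{where }b_\gamma=-\frac{\gamma-1}{\gamma+1}\int|v_1|\,Q(\dt v).
\]
\end{Prop}

\begin{proof}
We may assume that $x=0$ and that $t$ is large. Let $Z=(1+1/\gamma)/2$ and $\mu(\dt v)=Q(\dt v)/(Z\ell_\gamma(v))$. This probability measure satisfies $\mu(v_1)=b_\gamma$ and $Q/\beta_2\leq\mu\leq2Q$.

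The event $\mathcal E=\{T_2\leq t,\ \tau_2\geq1/t\}$ has probability at least $1-C/t$. Given $T_1$, the pair $(\tau_2,V_{T_1})$ has density at most $\lambda_{\max}$ with respect to $\dt s\,Q(\dt v)$. Conditionally on $\mathcal E$, the pair $(X_{T_2},V_{T_2})$ therefore has a density $f_0\leq Ct^{d+1}$ with respect to $\dt x\,\mu(\dt v)$, supported in $\{|x|\leq t\}$.

For $0\leq s\leq t$, let $f_s$ be the density of $(X_{T_2+s},V_{T_2+s})$ given $\mathcal E$, and let $\bar f=\int f\,\dt Q$. By Duhamel's formula, $f$ is bounded, supported in $\{|x|\leq2t\}$, and absolutely continuous along almost every characteristic, with
\[
\partial_sf+v\cdot\nabla_xf=a\ell_\gamma(\bar f-f).
\]
Let $\eta=t^{-d}$ and $\Psi(r)=\int_0^r\log(1+r'/\eta)\dt r'$. The chain rule along characteristics gives
\begin{align*}
\frac{\dt}{\dt s}\iint\Psi(f)\,\dt x\,\dt\mu&=-\frac1Z\iint a\,(f-\bar f)\big(\Psi'(f)-\Psi'(\bar f)\big)\dt x\,\dt Q\\
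&\leq-a_{\min}\iint\frac{(f-\bar f)^2}{f+\bar f+\eta}\,\dt x\,\dt Q.
\end{align*}
We have $\Psi\geq0$, and $\iint\Psi(f_0)\dt x\,\dt\mu\leq\log(1+\|f_0\|_\infty/\eta)\leq C\log t$. At each time, the integral of $f+\bar f+\eta$ over $\{|x|\leq2t\}$ is at most $C$. The Cauchy--Schwarz inequality thus yields
\[
\int_0^t\iint|f-\bar f|\,\dt x\,\dt\mu\,\dt s\leq C\sqrt{t\log t}.
\]
Since $v_1-b_\gamma$ has mean zero under $\mu$,
\[
\EE\big[(X_{T_2+t}-X_{T_2})_1\,\big|\,\mathcal E\big]-b_\gamma t=\int_0^t\iint(v_1-b_\gamma)(f-\bar f)\,\dt x\,\dt\mu\,\dt s=O\big(\sqrt{t\log t}\big).
\]
Removing the conditioning costs $O(t\,\PP(\mathcal E^c))=O(1)$. Replacing $X_{T_2+t}-X_{T_2}$ by $X_t$ costs at most $2\EE[T_2]=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{slow}]
We have $b_\gamma\leq b_{\beta_1}<0$. By Proposition \ref{nash}, we can fix $T$ such that $\EE_{x,v}[(X_T-x)_1]\leq-3-2/a_{\min}$ for all the flat processes considered there.

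Start the process with rate \eqref{rate} from a distant point $x$, with $V_0$ of law $Q$. Put $e=x/|x|$ and $\gamma=\beta(x)$. We couple it with the flat process which has the same function $a$, the constant bias $\gamma$ and the outward direction $e$. Both are obtained by thinning one Poisson process of intensity $\lambda_{\max}$, with the same uniform marks and the same proposed velocities. Up to time $T$, we have $|\beta(X_s)-\gamma|\leq(T+1)\varepsilon$, and $X_s\cdot v$ has the sign of $e\cdot v$ as soon as $|e\cdot v|>T/|x|$. The two paths therefore coincide on $[0,T]$ with probability at least $1-C(\varepsilon+1/|x|)$.

We also have $|X_T|\leq|x|+e\cdot(X_T-x)+T^2/(2|x|)$. If $\varepsilon$ is small enough, there is thus $R$ such that
\[
\int\EE_{x,v}\big[|X_T|\big]\,Q(\dt v)\leq|x|-2-2/a_{\min}\qquad\text{for }|x|\geq R.
\]
For a fixed initial velocity, we use this bound at time $T_1$. Since $|X_T|\leq|X_{T_1+T}|+T_1$, $|X_{T_1}|\leq|x|+T_1$ and $\EE[T_1]\leq1/a_{\min}$, we obtain
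\[
\EE_{x,v}\big[|X_T|\big]\leq|x|-2+C\,\PP_{x,v}(T_1>|x|-R).
\]
This is at most $|x|-1$ for large $|x|$, and Proposition \ref{ergcrit} applies with $F(x)=|x|$.
\end{proof}

\section{The particular case of dimension $1$}\label{secone}

\subsection{Exponential ergodicity of the process}

On the line, a change of scale absorbs the function $a$, and no condition on the variations of $\beta$ is needed.

\begin{proof}[Proof of Theorem \ref{dimone}]
Let $F(x)=|\int_0^xa(y)\dt y|$ and $w(v)=v/\ell_{\beta_1}(v)$. Then $\bar w:=\int w\,\dt Q=-\frac14(1-1/\beta_1)<0$. The function $h(x,v)=F(x)+w(v)$ is Lipschitz along the runs. On $\{x>0\}$,
\[
Lh(x,v)=a(x)\Big[v\Big(1-\frac{\ell_{\beta(x)}(v)}{\ell_{\beta_1}(v)}\Big)+\ell_{\beta(x)}(v)\,\bar w\Big]\leq a_{\min}\bar w,
\]
because the first term in the bracket is zero for $v\leq0$ and non-positive for $v>0$. If $x>T$, the position stays positive up to time $T$, and Dynkin's formula gives
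\[
\EE_{x,v}[F(X_T)]\leq F(x)+2+a_{\min}\bar w\,T.
\]
The same bound holds for $x<-T$, by the same argument with $w(-v)$. For large $T$, Proposition \ref{ergcrit} applies.
\end{proof}

\subsection{Comparison between the global and the pointwise conditions}

Every medium satisfies the first three assumptions of \cite{Fet}: the rate is bounded below, the inward rate is bounded above, and a jump has a fixed chance of producing a velocity well directed towards the origin. For the rates \eqref{rate}, the fourth assumption requires $a(x)\beta(x)\geq C\sup a$ far from the origin, with a constant $C>1$ depending on $Q$. Theorem \ref{main} shows that, when $d\geq2$, one cannot replace $\sup a$ by $a(x)$ here, however large $C$ is. By Theorems \ref{slow} and \ref{dimone}, one can do so, with any $C>1$, when the bias is constant or when $d=1$.

Our proof of Theorem \ref{main} gives no useful estimate of the contrast $a_{\max}/a_{\min}$ of the medium. This contrast must tend to infinity as $\beta_2\downarrow\beta_1$, with $\beta_1$ fixed. Indeed, a common rescaling of space and time reduces to $a_{\min}=1$. For a given $a_{\max}$, Theorem \ref{slow} then shows that the process is exponentially ergodic as soon as $\beta_2-\beta_1$ is small enough.

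\end{document}
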